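\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newcounter{thmcount}
\newtheorem{corollary}[thmcount]{Corollary}
\newtheorem{lemma}[thmcount]{Lemma}
\newtheorem{proposition}[thmcount]{Proposition}
\newtheorem{theorem}[thmcount]{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\nolinebreak\hfill\rule{2mm}{2mm}\end{trivlist}}
\numberwithin{equation}{section}

\begin{document}
\title{On the Threshold for Over-Exploration by the Knowledge Gradient Index in Gaussian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The knowledge gradient index (KGI) approximates the Gittins index by looking one observation ahead. Edwards, Fearnhead and Glazebrook conjectured that, for Gaussian bandits, the resulting policy never explores when the optimal policy would not, and that it is index consistent. We ask how much must be known about the arms for this to hold at every discount factor. The answer is a sharp threshold: KGI never over-explores exactly when prior precisions, in units of the observation precision, are at least the golden ratio. The conjecture is therefore true for all precisions from two upwards and false at the pair $(1,2)$. These facts follow from a best possible lower bound, valid for all precisions and discount factors, on the rate at which the Gittins learning bonus decreases. The bound also yields a modification of KGI which is no harder to compute, never over-explores and is index consistent for every Gaussian prior.
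\end{abstract}

\section{Introduction}
\label{sec:intro}
In a Bayesian multi-armed bandit (MAB) each pull of an arm earns a reward and also gives information about later rewards. Under geometric discounting the best balance between the two is struck by the Gittins index (GI) policy \cite{gittins}, which adds a \emph{learning bonus} to the mean of each arm and pulls the arm with the largest total. The bonus has no closed form, and simpler substitutes are widely used. A substitute which is always too small need not make a policy too greedy. Decisions depend on differences between bonuses, so what matters is how quickly the bonus falls as an arm becomes better known.

This point was made by Edwards, Fearnhead and Glazebrook \cite{efg} in their study of the knowledge gradient policy of Ryzhov, Powell and Frazier \cite{rpf}. For Gaussian arms they found that the knowledge gradient policy, and two analytical approximations to GI, can \emph{over-explore} and can abandon an arm whose Gittins index has just risen. They introduced a one-step lookahead index, KGI, and conjectured from computations that it does neither. We ask a quantitative question in place of this conjecture. How precise must beliefs be before one-step lookahead can be trusted, at every discount factor, to err only on the side of greed? And what bonus should replace it when they are less precise?

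Most results on the Gaussian bonus concern its size. These include the diffusion approximations of Chang and Lai \cite{changlai} and Brezzi and Lai \cite{brezzilai}, the upper bound of Gutin and Farias \cite{gutin}, and Russo's theorem \cite{russo} that the index of a patient agent is nearly a posterior quantile. Yao \cite{yao} and Yu \cite{yu} established monotonicity in the precision $n$. The closest result to ours is Yao's Theorem 1, by which $\sqrt n$ times the bonus is nonincreasing. Together with the fact that KGI is a lower bound for GI, it gives a rate of decrease which falls short of the conjectured one by the factor $(n+1)/(2n+1)$. We obtain the best rate which holds uniformly in the discount factor, once the bonus is measured in the unit that KGI supplies.

Section \ref{sec:model} describes the model and states the main theorem. Section \ref{sec:charge} expresses the Gittins bonus and its derivative through a prevailing charge, and Section \ref{sec:path} compares the bonus with that of KGI. The theorem is proved in Section \ref{sec:proof}. Its consequences for KGI, and a policy which corrects KGI, are given in Section \ref{sec:policies}. Section \ref{sec:conclusion} concludes.

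\section{Gaussian multi-armed bandits and their learning bonuses}
\label{sec:model}
\subsection{The model}
Arms are independent, the horizon is infinite and the discount factor is $\gamma\in(0,1)$. An arm yields $N(\theta,1)$ rewards, where $\theta$ has an $N(\mu,1/n)$ prior. Each pull raises the \emph{precision} $n$ by one. We allow any real $n>0$. This covers a general common observation precision $\tau$, on rescaling rewards and replacing $n$ by $n/\tau$.

When $\mu=0$ the posterior mean after $t$ pulls is
\[
X_t=\sum_{i=1}^t\sigma_{n+i-1}Z_i,\qquad \sigma_n=\frac1{\sqrt{n(n+1)}},
\]
with $Z_1,Z_2,\ldots$ independent standard Normal variables. The Gittins index of an arm in state $(\mu,n)$ is $\mu+l(n)$, where
\begin{equation}\label{eq:gi}
l(n)=\sup_{N\ge1}\frac{E\sum_{t=0}^{N-1}\gamma^tX_t}{E\sum_{t=0}^{N-1}\gamma^t}
\end{equation}
and the supremum is over stopping times. We use the standard fact \cite{gittins} that if every pull costs $\lambda$, then it is optimal to stop as soon as the index is at most $\lambda$.

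\subsection{The knowledge gradient index}
Write $\phi$ and $\Phi$ for the standard Normal density and distribution function, and put
\[
\Psi(x)=E(Z_1-x)^+=\phi(x)-x\{1-\Phi(x)\},\qquad H=\frac\gamma{1-\gamma}.
\]
Let $\kappa=\kappa(\gamma)>0$ be the root of
\begin{equation}\label{eq:kappa}
\kappa=H\Psi(\kappa).
\end{equation}
KGI requires the decision taken after the first pull to be final, so that $N\in\{1,\infty\}$ in Eq.~\eqref{eq:gi}. Its bonus solves $\lambda=HE(X_1-\lambda)^+$ and therefore equals $\kappa\sigma_n$. If instead the first pull revealed $\theta$, the bonus would be $\kappa/\sqrt n$. This gives the known bounds \cite{edwards,gutin}
\begin{equation}\label{eq:sandwich}
\kappa\sigma_n\le l(n)\le\kappa/\sqrt n.
\end{equation}

\subsection{Over-exploration and index consistency}
The following notions are from Section 6 of \cite{efg}. An index policy $\pi$ with decreasing bonus $l^\pi$ has \emph{relative learning bonus}
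\[
R^\pi(n_1,n_2)=l^\pi(n_1)-l^\pi(n_2).
\]
It \emph{over-explores} in a two-armed state if it strictly prefers the arm with the smaller mean while GI strictly prefers the other. It is \emph{index consistent} if, having begun to pull an arm, it persists for as long as that arm's Gittins index exceeds the value it had when the run began. The sufficiency statements in the next lemma are due to \cite{efg}.

\begin{lemma}\label{lem:rlb}
Policy $\pi$ over-explores in some state with precisions $n_1<n_2$ if and only if $R^\pi(n_1,n_2)>R^{GI}(n_1,n_2)$. If this never happens for $n_1\ge n_0$, then $\pi$ is index consistent whenever all prior precisions are at least $n_0$. If it happens for a pair $(n,n+1)$, then $\pi$ is not index consistent.
\end{lemma}
\begin{proof}
Arm 1 is strictly preferred exactly when $\mu_2-\mu_1<R^\pi(n_1,n_2)$, which gives the first claim. Under the second hypothesis $l-l^\pi$ is nonincreasing on $[n_0,\infty)$, so a rise in the Gittins index of the pulled arm implies a rise in its $\pi$-index. For the third claim, let the mean of an arm of precision $n$ increase by an amount strictly between $R^{GI}(n,n+1)$ and $R^\pi(n,n+1)$. Its Gittins index rises and its $\pi$-index falls, so $\pi$ switches to any arm which was close enough behind.
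\end{proof}

The conjecture of \cite{efg} is that $R^{KGI}(n_1,n_2)\le R^{GI}(n_1,n_2)$ for all positive integers $n_1<n_2$. To state our result, let
\[
n_*=\frac{1+\sqrt5}2,\qquad
h(n)=\begin{cases}n^{-1/2}-n_*^{-5/2},&0<n\le n_*,\\ \sigma_n,&n\ge n_*.\end{cases}
\]
The two pieces agree at $n_*$, and
\begin{equation}\label{eq:h}
-h'(n)=\frac{\min(\alpha,1)}{2n^{3/2}},\qquad\text{where}\quad\alpha=\frac{2n+1}{(n+1)^{3/2}}.
\end{equation}
The golden ratio appears because $\alpha\le1$ is equivalent to $n^2-n-1\ge0$. Thus $\kappa h$ always follows the flatter of the two bounds in Eq.~\eqref{eq:sandwich}.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ and all $0<n_1<n_2$,
\begin{equation}\label{eq:main}
R^{GI}(n_1,n_2)\ge\kappa\{h(n_1)-h(n_2)\}.
\end{equation}
This is best possible: if Eq.~\eqref{eq:main} holds for all $\gamma,n_1,n_2$ with $h$ replaced by a function $\tilde h$ of $n$ alone, then $\tilde h(n_1)-\tilde h(n_2)\le h(n_1)-h(n_2)$ for all $n_1<n_2$.
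\end{theorem}

The proof occupies the next three sections.

\section{The Gittins bonus and the prevailing charge}
\label{sec:charge}
\subsection{A representation of the bonus}
Fix $n$ and let $G_t=X_t+l(n+t)$ be the Gittins index after $t$ pulls. Let $T$ be independent of the $Z_i$, with $P(T=t)=\gamma^t/H$ for $t\ge1$. Define
\[
Y=\min_{1\le t\le T}G_t,
\]
and let $M$ be the time at which the minimum is attained. The running minimum of the index is Weber's prevailing charge \cite{weber}, and $Y$ is a form of the surrogate value described by Scully and Terenin \cite{scully}.

We may write $Y=\sigma_nZ_1+U$, where $(U,M)$ is independent of $Z_1$. Here $U\le l(n+1)$, with equality exactly when $M=1$. In particular $Y$ has a smooth density $f_m$ on each event $\{M=m\}$. Put
\[
x_m=\frac m{n+m},\qquad u_m=1-x_m,
\]
so that $X_m$ has variance $x_m/n$.

\begin{lemma}\label{lem:rep}
We have $l(n)=HE\{Y-l(n)\}^+$, $EY=0$ and, for all $\lambda$,
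\begin{equation}\label{eq:stein}
E(Y;Y>\lambda)=E(X_T;Y>\lambda)=\frac1n\sum_mx_mf_m(\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal V(\lambda)=\sup_{N\ge1}E\sum_{t=1}^{N-1}\gamma^t(X_t-\lambda)$. By Eq.~\eqref{eq:gi}, $\mathcal V(l(n))=l(n)$. The supremum is attained at the first $t\ge1$ with $G_t\le\lambda$, so
\[
\mathcal V(\lambda)=HE(X_T-\lambda;Y>\lambda),
\]
and $-HP(Y>\lambda)$ is a subgradient of the convex function $\mathcal V$. As $\mathcal V(\infty)=0$, we also have $\mathcal V(\lambda)=HE(Y-\lambda)^+$. This proves the first claim and the first equality in Eq.~\eqref{eq:stein}. Letting $\lambda\to-\infty$ gives $EY=0$.

Given $T$, the variable $Y$ is a Lipschitz function of $Z_1,\ldots,Z_T$ with $\partial Y/\partial Z_i=\sigma_{n+i-1}1\{M\ge i\}$. Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
E(Z_i;T\ge i,Y>\lambda)=\sigma_{n+i-1}\sum_{m\ge i}f_m(\lambda).
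\end{equation}
Multiply by $\sigma_{n+i-1}$ and sum over $i$ to obtain the second equality.
\end{proof}

The next result says that lower minima tend to occur later.

\begin{lemma}\label{lem:mlr}
The conditional law of $M$ given $U=u$ is stochastically decreasing in $u$.
\end{lemma}
\begin{proof}
Let $\hat f_m$ denote the densities for an arm of precision $n+1$. For $m\ge2$, the density of $U$ on $\{M=m\}$ is $\gamma\hat f_{m-1}(u)1\{u<l(n+1)\}$. At $u=l(n+1)$ we have $M=1$. It therefore suffices to show, for every precision, that $f_{m+1}/f_m$ is nonincreasing.

Convolution with a Normal density preserves the likelihood ratio order \cite[Section 1.C]{shaked}. For $m=1$, apply this to the atom of $U$ at $l(n+1)$ and a density lying below it. For $m\ge2$, apply it to the truncations of $\hat f_{m-1}$ and $\hat f_m$, which are ordered by induction on $m$.
\end{proof}

\subsection{The derivative of the bonus}
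Let $P^*$ be the law under which $M=m$ has probability proportional to $x_mf_m(l(n))$, and put $z=\sqrt n\,l(n)$.

\begin{lemma}\label{lem:deriv}
The function $l$ is locally Lipschitz, and for almost every $n$
\begin{equation}\label{eq:deriv}
-2n^{3/2}l'(n)=z(1+E^*u_M).
\end{equation}
In particular $l(n)$ is strictly decreasing and $nl(n)$ is increasing.
\end{lemma}
\begin{proof}
The optimal stopping time for precision $n$ is a function of the $Z_i$, so it may be used in Eq.~\eqref{eq:gi} for another precision $n'$. By Eq.~\eqref{eq:parts},
\[
\frac{l(n')}{l(n)}\ge
\frac{\sum_mf_m(l(n))\sum_{i=0}^{m-1}\sigma_{n+i}\sigma_{n'+i}}{\sum_mf_m(l(n))\sum_{i=0}^{m-1}\sigma_{n+i}^2},
\]
with equality at $n'=n$. Since $|\partial_n\log\sigma_{n+i}|\le1/n$ and $n,n'$ may be exchanged, $\log l$ is locally Lipschitz. Where it is differentiable, the two sides have the same derivative at $n'=n$. Now use $\partial_n(x_m/n)=-(x_m/n)(1+u_m)/n$.
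\end{proof}

By Eqs.~\eqref{eq:h} and \eqref{eq:deriv}, the bound \eqref{eq:main} will follow once we show, for every $n>0$, that
\begin{equation}\label{eq:target}
z(1+E^*u_M)\ge\kappa\min(\alpha,1).
\end{equation}
The two factors on the left compete. If the minimum tends to occur late then $u_M$ is small, and we must show that $z$ is correspondingly large. We shall describe the law of $M$ under $P^*$ by
\begin{gather*}
p=P^*(M\ge2),\qquad q=1-p,\qquad j=E^*(1/M\mid M\ge2),\\
y=E^*(n/M)=n(q+pj),\qquad g=\sqrt{1+nj}.
\end{gather*}
Note that $0<p<1$, $0<j\le1/2$ and $0<y<n$. Since $u_m=(n/m)/(1+n/m)$,
\begin{equation}\label{eq:u}
E^*u_M\ge\frac y{n+1},\qquad
1+E^*u_M\ge q\,\frac{2n+1}{n+1}+p\,\frac{n+2g^2}{n+2}.
\end{equation}

\section{Comparison of the Gittins bonus with that of KGI}
\label{sec:path}
From now on we multiply $Y$ and $U$ by $\sqrt n$. Then $Y=\sqrt{x_1}Z_1+U$, $z=HE(Y-z)^+$, and $U\le c$, where $c=\sqrt n\,l(n+1)<z$. Thus $z$ is an expectile \cite{newey} of $Y$, and $\kappa$ is the same expectile of a standard Normal variable. We connect the two by adding Gaussian noise, a device familiar from proofs of the entropy power inequality \cite{stam}.

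\subsection{An interpolation}
For $v\ge x_1$ let $Y_v=\sqrt vZ_1+U$, and let $\ell=\ell(v)$ solve $\ell=HE(Y_v-\ell)^+$. Then
\[
\ell(x_1)=z,\qquad \ell(v)/\sqrt v\to\kappa\quad\text{as }v\to\infty.
\]
Let $\phi_v$ be the $N(0,v)$ density, and put $v_m=v+x_m-x_1$ and $V=v+u_1$, so that $v\le v_m<V$. The density of $Y_v$ is $f(\lambda)=E\phi_v(\lambda-U)$. Since $Y_v$ is distributed as $Y$ plus an independent $N(0,v-x_1)$ variable, Lemma \ref{lem:rep} gives
\begin{equation}\label{eq:K}
K(\lambda):=E(Y_v;Y_v>\lambda)=E\{v_M\phi_v(\lambda-U)\}.
\end{equation}

Extend $P^*$ to all $v$ by giving $(M,U)$ the weight $v_M\phi_v(\ell-U)/K(\ell)$. Then $p$ and $q$ become functions of $v$, while $y$, $j$ and $g$ keep their values at $v=x_1$. Define $S$, $W$ and $\delta$ by
\[
\frac1S=E^*\frac1{v_M}=\frac{f(\ell)}{K(\ell)},\qquad
\frac1{v+W}=E^*\Big(\frac1{v_M}\Bigm|M\ge2\Big),\qquad
\delta=\frac1v-\frac1S,
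\]
so that
\begin{equation}\label{eq:split}
\frac1S=\frac qv+\frac p{v+W}.
\end{equation}
Finally, put
\[
\xi=\frac{\ell-c}v,\quad J=\frac{c-U}v,\quad a=E^*J,\quad A=\ell E^*\frac J{v_M},\quad w=\frac{q\ell}{\sqrt v}.
\]
Note that $J\ge0$, with equality exactly when $M=1$. A dot denotes $d/dv$ and a subscript $0$ denotes the value at $v=x_1$. Thus $V_0=1$, $1/S_0=1+y$ and $1/(x_1+W_0)=g^2$. The Gaussian kernel justifies all differentiations under expectations below.

\begin{lemma}\label{lem:ident}
For all $v\ge x_1$,
\begin{align}
2\dot\ell=\ell/S&=\xi+a,\label{eq:I1}\\
E^*J^2+\xi a&=\delta+A,\label{eq:I2}\\
2\dot w/w&=a^2-A.\label{eq:I3}
\end{align}
In particular $\xi>0$, and $d\log(\ell/\sqrt v)/dv=-\delta/2<0$.
\end{lemma}
\begin{proof}
Put $D=1+HP(Y_v>\ell)$. The equation for $\ell$ reads $\ell D=HK(\ell)$. The heat equation gives $\partial_vE(Y_v-\lambda)^+=f(\lambda)/2$, whence $\dot\ell=Hf(\ell)/(2D)=\ell/(2S)$. At $\lambda=\ell$, differentiating Eq.~\eqref{eq:K} and the formula for $f$ gives
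\[
\frac{K'}K=-E^*(\xi+J),\qquad
\frac{K''}K=E^*(\xi+J)^2-\frac1v,\qquad
\frac{f'}K=-E^*\frac{\xi+J}{v_M}.
\]
On the other hand $K'=-\lambda f$ and $K''=-f-\lambda f'$. The first of these completes Eq.~\eqref{eq:I1}. It follows that $-\ell f'/K=\xi(\xi+a)+A$, and the second then gives Eq.~\eqref{eq:I2}.

Next, $w=HP(M=1)\phi(\xi\sqrt v)/D$. We have
\begin{gather*}
\frac d{dv}\frac{\xi^2v}2=\xi\dot\ell-\frac{\xi^2}2=\frac{\xi a}2,\\
\frac{\dot D}D=\frac\ell K\Big(-\frac{f'}2-f\dot\ell\Big)=\frac{A-a(\xi+a)}2,
\end{gather*}
and Eq.~\eqref{eq:I3} follows.
\end{proof}

\begin{lemma}\label{lem:mono}
Both $W$ and $S-v$ are nondecreasing in $v$.
\end{lemma}
\begin{proof}
Let $r=E(x_M-x_1\mid U)$. By Lemma \ref{lem:mlr} this is a nondecreasing function of $J$. It vanishes at $J=0$ and is at least $x_2-x_1$ elsewhere. Let $P^\circ$ be the law obtained by weighting $U$ in proportion to $r\phi_v(\ell-U)$. Then
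\begin{equation}\label{eq:WS}
\frac1W=E^\circ\frac1r,\qquad
\frac1{S-v}=\frac1W+\frac{P(M=1)\phi_v(\ell-c)}{E\{r\phi_v(\ell-U)\}}.
\end{equation}
By Eq.~\eqref{eq:I1}, for fixed $U$,
\[
\frac d{dv}\log\frac{\phi_v(\ell-U)}{\phi_v(\ell-c)}=\frac{\zeta(J)}2,\qquad\text{where}\quad\zeta(J)=J(J+\xi-a).
\]
The density of $P^\circ$ with respect to $P^*$ is proportional to $r/(v+r)$, which increases with $J$. Hence $E^\circ J\ge a$, and so $E^\circ\zeta\ge(E^\circ J)^2-aE^\circ J\ge0$.

Since $\zeta$ is convex and $\zeta(0)=0$, the function $\zeta-E^\circ\zeta$ changes sign once on $(0,\infty)$, from negative to positive. As $1/r$ is nonincreasing in $J$,
\[
\frac d{dv}\frac1W=\frac12E^\circ\frac{\zeta-E^\circ\zeta}r\le0.
\]
The last term in Eq.~\eqref{eq:WS} has logarithmic derivative $-E^\circ\zeta/2\le0$.
\end{proof}

\subsection{A first bound}
\begin{proposition}\label{prop:first}
For every $n>0$ we have $\kappa\le z\sqrt{1+y}$. Consequently Eq.~\eqref{eq:target} holds for $n\le1$, and
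\begin{equation}\label{eq:log}
-l'(n)\ge\frac\kappa{n(n+1)}\qquad\text{for almost every }n>0.
\end{equation}
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:ident} and \ref{lem:mono}, $\ell^2/(S_0+v-x_1)$ is nonincreasing. Its initial value is $z^2(1+y)$ and its limit is $\kappa^2$. By Eq.~\eqref{eq:u}, therefore,
\[
z(1+E^*u_M)\ge\kappa\,\frac{1+y/(n+1)}{\sqrt{1+y}}.
\]
If $n\le1$ the fraction is at least $(1+y/2)/\sqrt{1+y}\ge1$. For any $n$ it is at least $2\sqrt n/(n+1)$, because $n+(1+y)\ge2\sqrt{n(1+y)}$. Now apply Eq.~\eqref{eq:deriv}.
\end{proof}

The rate in Eq.~\eqref{eq:log} is $2\sqrt{n(n+1)}/(2n+1)$ times that of KGI, which is already more than $97\%$ for $n\ge n_*$. To close the gap we treat the event $M=1$ separately.

\subsection{A sharper bound}
Define
\[
\mathcal E=\sup_{v\ge x_1}\frac{w(v)}{w_0}-1,\qquad C=\frac{\mathcal Eq_0}{p_0}.
\]

\begin{proposition}\label{prop:second}
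We have $\kappa/z\le q_0\sqrt{n+1}+p_0\{g+C(\sqrt{n+1}-g)\}$.
\end{proposition}
\begin{proof}
By Eqs.~\eqref{eq:split} and \eqref{eq:I1}, and since $W\ge W_0$,
\[
\frac d{dv}\frac\ell{\sqrt{v+W_0}}\le
\frac{\ell q}{2\sqrt{v+W_0}}\Big(\frac1v-\frac1{v+W_0}\Big)
=w\,\frac d{dv}\sqrt{\frac v{v+W_0}}.
\]
Integrate over $[x_1,\infty)$, using $w\le(1+\mathcal E)q_0z\sqrt{n+1}$. The result is $\kappa-zg\le(1+\mathcal E)q_0z(\sqrt{n+1}-g)$, which is the claim.
\end{proof}

We need to know that $C$ is small. Introduce the ratios
\[
\chi=\frac VS,\qquad k=\frac{V\xi}\ell,\qquad \eta=\frac{Va}\ell=\chi-k.
\]
By Lemma \ref{lem:deriv},
\begin{equation}\label{eq:k0}
k_0=(n+1)\frac{l(n)-l(n+1)}{l(n)}\in(0,1],\qquad \eta_0-1=y-k_0.
\end{equation}

\begin{lemma}\label{lem:excess}
We have $C\le3-2\sqrt2$. Also
\[
C\le p_0q_0(e^\Omega-1),\qquad\text{where}\quad\Omega=\frac{n\{(y-k_0)^+\}^2}{4k_0y(1+y)}.
\]
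\end{lemma}
\begin{proof}
Write $\Delta=2\dot w/w=a^2-A$. Since $v_M<V$ we have $A\ge a^2/\eta$, so $\Delta\le a^2(1-1/\eta)$. Since $J$ vanishes outside an event of probability $p$, we have $E^*J^2\ge a^2/p$. Eq.~\eqref{eq:I2} then gives $\Delta+a^2(q/p+k/\eta)\le\delta$. Eliminating $a^2$ shows that, whenever $\Delta>0$,
\begin{equation}\label{eq:Delta}
\eta>1\qquad\text{and}\qquad\Delta\le p\delta\,\frac{\eta-1}{\eta-p(1-k)}\le p\delta.
\end{equation}

Now $q=w\sqrt v/\ell$ has logarithmic derivative $(\Delta+\delta)/2$. Hence
\[
\frac d{dv}\log\frac{w^2}{1-p^2}=\frac{\Delta-p\delta}{1+p}\le0,
\]
and $1+\mathcal E\le(1-p_0^2)^{-1/2}$. With $\rho^2=(1-p_0)/(1+p_0)$ this says that $C\le\rho(1-\rho)/(1+\rho)$, which is at most $3-2\sqrt2$.

For the second bound we first show that $k\ge k_0$ wherever $\eta>1$. By Lemma \ref{lem:mono}, $\chi$ is nonincreasing. By Eq.~\eqref{eq:I1},
\[
\dot k=\frac\chi2\Big(\frac1v-\frac kV\Big)-k\Big(\frac1v-\frac1V\Big).
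\]
When $k\le1$ and $\chi\ge1+k$, this is at least $\frac12(1-k)(1/v+k/V)\ge0$. Put $\tilde k=\min(k,k_0)$. On any interval where $\chi-\tilde k>1$, it follows that $\tilde k$ is nondecreasing and $\chi-\tilde k$ is nonincreasing. The set where $\chi-\tilde k>1$ is therefore empty or an interval starting at $x_1$, and $\tilde k=k_0$ on it. This set contains all points where $\eta>1$, as required.

Consider a point at which $\Delta>0$ and $w\ge w_0$. There $p\le p_0$, because $\ell/\sqrt v$ is decreasing. Also $\delta\le p(1/v-1/V)\le np$, and
\[
\frac{\eta-1}{\eta-p(1-k)}\le\frac{\eta-1}{\eta-1+k_0}\le1-\frac{k_0}{\chi-1}.
\]
Lemma \ref{lem:mono} gives $S\ge S_0+V-1$, that is, $1/(\chi-1)\ge\{1+(1+y)(V-1)\}/y$. So Eq.~\eqref{eq:Delta} shows that, wherever $w\ge w_0$,
\[
\frac{\dot w}w\le\frac{np_0^2}{2y}\{y-k_0-k_0(1+y)(V-1)\}^+.
\]
Integrating over $V\ge1$ gives $\log(1+\mathcal E)\le p_0^2\Omega$. By convexity, $\mathcal E\le p_0^2(e^\Omega-1)$.
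\end{proof}

Near $n_*$ the most difficult laws for $M$ are those under which it is either $1$ or very large. The last lemma of this section limits such behaviour.

\begin{lemma}\label{lem:gradual}
\textup{(a)} We have $j\ge1/(2.5+1.5H)$.\quad
\textup{(b)} If $n\le2$ and $\eta_0\ge1$, then $\kappa^2\le p_0/(q_0\eta_0)$.
\end{lemma}
\begin{proof}
(a) Let $E^1$ denote expectation given $M\ge2$ and $Y=z$. By Jensen's inequality,
\[
j=\frac{E^1\{1/(n+M)\}}{1-nE^1\{1/(n+M)\}}\ge\frac1{E^1M}.
\]
Conditioning on $Y=z$ weights $U$ by $\phi_{x_1}(z-U)$, which is increasing for $U\le c$. Lemma \ref{lem:mlr} thus gives $E^1M\le E(M\mid M\ge2)\le E(T\mid M\ge2)$.

Given $T\ge2$, the variable $T'=T-1$ is geometric with mean $1+H$ and standard deviation at most $1+H$. The conditional probability $\omega(T')$ that $M\ge2$ lies in $[\frac12,1]$, because $P(G_2<G_1)\ge\frac12$. Therefore
\[
E(T'\mid M\ge2)-ET'=\frac{E\{(\omega-\frac12)(T'-ET')\}}{E\omega}\le E(T'-ET')^+\le\frac{1+H}2.
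\]
Hence $E^1M\le1+\frac32(1+H)$.

(b) Take $v=x_1$. With $r$ as in Lemma \ref{lem:mono}, $E^*(1/v_M\mid U)=1/(v+r)$ is nonincreasing in $J$. Chebyshev's association inequality on $\{M\ge2\}$ gives $A\le za/(v+W)$. By Eq.~\eqref{eq:split}, $1/(v+W)=1/S-q\delta/p$, so $A\le a(\xi+a)-azq\delta/p$.

Insert this and $E^*J^2\ge a^2/p$ in Eq.~\eqref{eq:I2} to get $a^2+az\delta\le\delta p/q$. Since $a=\eta z$ and $\kappa^2\le\chi z^2$,
\[
\kappa^2\le\frac p{q\eta}\cdot\frac{\chi\delta}{\eta+\delta}.
\]
Finally $\chi+\delta=n+1\le3$, so $\chi\delta\le(3-\delta)\delta\le1+\delta\le\eta+\delta$.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}
\subsection{The lower bound}
All quantities are now taken at $v=x_1$, and we omit the subscript $0$. Suppose that Eq.~\eqref{eq:target} fails for some $n$ and $\gamma$. By Proposition \ref{prop:first}, $n>1$. We draw two consequences.

First, combine Proposition \ref{prop:second} with Eq.~\eqref{eq:u}. Since $(2n+1)/(n+1)=\alpha\sqrt{n+1}$, the terms in $q$ can be discarded, leaving
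\begin{equation}\label{eq:fail}
\Lambda:=\frac{n+2g^2}{(n+2)\min(\alpha,1)}-g<C(\sqrt{n+1}-g).
\end{equation}
Second, integrating Eq.~\eqref{eq:log} gives
\[
l(n)-l(n+1)\ge\kappa\log\frac{(n+1)^2}{n(n+2)}\ge\frac{2\kappa}{2n^2+4n+1}.
\]
The assumed failure gives $\kappa/z>\{1+y/(n+1)\}/\alpha$. Moreover
\[
16n(n+1)^5-(2n+1)^2(2n^2+4n+1)^2=12n^4+32n^3+24n^2+4n-1>0.
\]
Substituting these three facts in Eq.~\eqref{eq:k0}, we find
\begin{equation}\label{eq:klow}
k\ge\frac12\Big(1+\frac y{n+1}\Big).
\end{equation}

When $n\le4$ this bounds $\Omega$ in terms of $n$. With $k$ replaced by the right side of Eq.~\eqref{eq:klow}, $\Omega$ becomes
\[
\frac{n[\{(2n+1)y-n-1\}^+]^2}{8(n+1)(n+1+y)y(1+y)}.
\]
Where this is positive, its logarithmic derivative in $y$ is at least
\[
\frac2{y-1/2}-\frac1y-\frac1{1+y}-\frac1{2y+1},
\]
which is positive for $\frac12<y\le4$. We may therefore put $y=n$, obtaining
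\begin{equation}\label{eq:Omega}
\Omega\le\Omega_n:=\frac n4-\frac58+\frac3{4(n+1)}-\frac1{8(n+1)^2}+\frac1{8(2n+1)}.
\end{equation}
The function $\Omega_n$ is convex, with $\Omega_1<0.011$, $\Omega_2<0.1362$ and $\Omega_4<0.534$.

For $n\ge2$ we have $\alpha<1$. If $\bar C$ is any upper bound for $C$, we multiply Eq.~\eqref{eq:fail} by $\alpha$ and maximise over $g$ to get
\begin{equation}\label{eq:fail2}
\frac n{n+2}<(1-\bar C)^2b_n+\bar C\,\frac{2n+1}{n+1},\qquad b_n=\frac12-\frac{3n+2}{8(n+1)^3}.
\end{equation}
We now reach a contradiction in each of three ranges of $n$.

\medskip\noindent\textbf{Case 1: $n\ge4$.}
By Lemma \ref{lem:excess} we may take $\bar C=0.172$. The right side of Eq.~\eqref{eq:fail2} is then below $0.659<2/3$ for $4\le n\le5$, and below $0.687<5/7$ for $n\ge5$. So Eq.~\eqref{eq:fail2} is false.

\medskip\noindent\textbf{Case 2: $2\le n\le4$.}
Take $\bar C=(e^{\Omega_n}-1)/4$. This is convex in $n$, and is below $0.0365$ at $n=2$ and below $0.177$ at $n=4$. In this range
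\[
b_n\le\frac12-\frac1{3(n+1)^2},\qquad\frac{2n+1}{n+1}-2b_n\le0.83,\qquad\bar Cb_n\le0.09.
\]
So Eq.~\eqref{eq:fail2} implies
\[
\frac12-\frac2{n+2}+\frac1{3(n+1)^2}<0.92\,\bar C.
\]
The left side is concave and the right side convex, so this must hold at an endpoint. At $n=2$ it would require $1/27<0.0336$, and at $n=4$ it would require $0.18<0.163$. Both are false.

\medskip\noindent\textbf{Case 3: $1<n<2$.}
Put $s=(n-n_*)^+<0.382$. We bound the two sides of Eq.~\eqref{eq:fail} in turn.

On $[1.5,2]$ the logarithmic derivative of $1/\alpha$ is $(2n-1)/\{2(n+1)(2n+1)\}\ge0.1$, so $1/\min(\alpha,1)\ge1+0.1s$. Since $g=1+nj/2-(g-1)^2/2$,
\[
\Lambda\ge0.1s+\frac{n(2-n)}{2(n+2)}\,j+\frac{(g-1)^2}2.
\]
The coefficient of $j$ is concave in $n$. Its values at $1$, $n_*$ and $2$ show that it is at least $0.085-0.224s$. If $s>0$ then $g-1\ge n_*j/(1+\sqrt2)$, so $(g-1)^2/2\ge0.58sj^2$. As $0.1-0.224j+0.58j^2\ge0.078$, we conclude that
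\begin{equation}\label{eq:Lambda}
\Lambda\ge0.085j+0.078s.
\end{equation}

In particular $C>0$, and so $\eta-1=y-k>0$ by Lemma \ref{lem:excess}. By Eq.~\eqref{eq:Omega}, $\Omega<0.137$, whence $e^\Omega-1\le1.072\,\Omega$. By Eq.~\eqref{eq:klow}, $k\ge(3+y)/6$, and therefore
\[
\frac{y-k}{ky(1+y)}\le\frac{5y-3}{y(1+y)(3+y)}\le0.275.
\]
(The cubic $0.275y(1+y)(3+y)-5y+3$ has its minimum over $y>0$ near $1.28$, where it exceeds $0.03$.) The increasing convex function $n(\sqrt{n+1}-1)$ equals $1$ at $n_*$ and is below $1.465$ at $2$, so it is at most $1+1.22s$. Lemma \ref{lem:excess} now gives
\begin{equation}\label{eq:right}
C(\sqrt{n+1}-g)\le0.0737\,(1+1.22s)\,pq\,(\eta-1).
\end{equation}
Using Eq.~\eqref{eq:klow} once more,
\[
\eta-1\le\frac{n(2n+1)}{2(n+1)}(q+pj)-\frac12\le\min\Big\{\frac76,\;1.31(q+pj)-0.5+s\Big\}.
\]
Define
\[
\varepsilon=\min\{\eta-1,\;1.31(q+pj)-0.5\}.
\]
Then $(1+1.22s)(\eta-1)\le\varepsilon+2.43s$. Since $pq\le1/4$, the term in $s$ contributes less than $0.045s$ to Eq.~\eqref{eq:right}, and is absorbed by Eq.~\eqref{eq:Lambda}. Thus Eq.~\eqref{eq:fail} gives $0.085j<0.0737pq\varepsilon$, so that
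\[
0<j<0.22\,\varepsilon.
\]
The inequality $\varepsilon\le1.31(q+pj)-0.5$ now shows that $\varepsilon<0.81$ and that
\[
\frac pq\le\frac{0.81-\varepsilon}{0.5+\varepsilon-1.31j}\le\frac{0.81-\varepsilon}{0.5+0.71\varepsilon}.
\]
By the two parts of Lemma \ref{lem:gradual} and Eq.~\eqref{eq:kappa},
\begin{equation}\label{eq:loop}
\kappa^2\le\frac{0.81-\varepsilon}{(0.5+0.71\varepsilon)(1+\varepsilon)},\qquad
H=\frac\kappa{\Psi(\kappa)},\qquad
\varepsilon>\frac1{0.55+0.33H}.
\end{equation}
These relations turn a lower bound on $\varepsilon$ into upper bounds on $\kappa$ and $H$, and then into a larger lower bound on $\varepsilon$. Table \ref{tab:loop} applies them seven times, starting from $\varepsilon>0$. It ends with $\varepsilon>1$, contrary to $\varepsilon<0.81$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Given $\varepsilon>$ & $\kappa<$ & $\Psi(\kappa)>$ & $H<$ & Hence $\varepsilon>$\\
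\hline
0    & 1.28 & 0.047 & 27.3 & 0.10\\
0.10 & 1.07 & 0.072 & 14.9 & 0.18\\
0.18 & 0.93 & 0.094 & 9.9  & 0.26\\
0.26 & 0.80 & 0.120 & 6.7  & 0.36\\
0.36 & 0.67 & 0.150 & 4.5  & 0.49\\
0.49 & 0.51 & 0.194 & 2.7  & 0.69\\
0.69 & 0.27 & 0.278 & 1    & 1\\
\hline
\end{tabular}
\caption{Successive consequences of Eq.~\eqref{eq:loop}.}
\label{tab:loop}
\end{table}

Eq.~\eqref{eq:target} therefore holds for all $n$ and $\gamma$. Integrating Eq.~\eqref{eq:deriv} proves Eq.~\eqref{eq:main}.

\subsection{Sharpness}
\begin{lemma}\label{lem:limits}
For each $n>0$, $l(n)/\kappa\to\sigma_n$ as $\gamma\to0$, and $l(n)/\kappa\to n^{-1/2}$ as $\gamma\to1$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:rep} gives $l(n)/H\le EX_T^+\le\phi(0)(\sigma_n+\gamma n^{-1/2})$, while $\kappa/H\to\phi(0)$ as $\gamma\to0$. With Eq.~\eqref{eq:sandwich} this proves the first limit. Russo \cite[Theorem 1]{russo} shows that $l(n)=n^{-1/2}\Phi^{-1}(\gamma)+o(1)$ as $\gamma\to1$. Both $\Phi^{-1}(\gamma)$ and $\kappa$ are asymptotic to $\sqrt{2\log H}$, which proves the second.
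\end{proof}

Hence Eq.~\eqref{eq:main}, divided by $\kappa$, tends to an equality as $\gamma\to0$ when $n_*\le n_1<n_2$, and as $\gamma\to1$ when $n_1<n_2\le n_*$. The claim about $\tilde h$ follows for such pairs, and for any other pair by splitting the interval at $n_*$. The proof of Theorem \ref{thm:main} is complete.

\section{KGI and a policy which modifies it to avoid over-exploration}
\label{sec:policies}
\subsection{The threshold for KGI}
\begin{theorem}\label{thm:kgi}
Let $n_0>0$. The KGI policy avoids over-exploration for every $\gamma\in(0,1)$, in every state with precisions at least $n_0$, if and only if $n_0\ge(1+\sqrt5)/2$. In that case it is also index consistent whenever all prior precisions are at least $n_0$.
\end{theorem}
\begin{proof}
On $[n_*,\infty)$ the bonus $\kappa h$ is that of KGI, so sufficiency and index consistency follow from Theorem \ref{thm:main} and Lemma \ref{lem:rlb}. If $n_0<n_*$, then $\alpha>1$ on $[n_0,n_*)$ and so
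\[
\frac{R^{KGI}(n_0,n_*)}\kappa>n_0^{-1/2}-n_*^{-1/2}=\lim_{\gamma\to1}\frac{R^{GI}(n_0,n_*)}\kappa.
\]
By Lemma \ref{lem:rlb}, KGI over-explores for $\gamma$ near $1$.
\end{proof}

\begin{corollary}\label{cor:conj}
The conjectured inequality $R^{KGI}(n_1,n_2)\le R^{GI}(n_1,n_2)$ holds for all $\gamma$ and all $2\le n_1<n_2$. It fails for $(n_1,n_2)=(1,2)$ when $\gamma$ is sufficiently near $1$, and KGI is then not index consistent.
\end{corollary}
\begin{proof}
The first claim is contained in Theorem \ref{thm:kgi}. For the second,
\[
\frac{R^{KGI}(1,2)}\kappa=\frac1{\sqrt2}-\frac1{\sqrt6}>0.298,\qquad
\frac{R^{GI}(1,2)}\kappa\to1-\frac1{\sqrt2}<0.293.
\]
Now apply Lemma \ref{lem:rlb}.
\end{proof}

The failure at integer precisions is slight. Theorem \ref{thm:main} bounds $R^{KGI}(1,n_2)-R^{GI}(1,n_2)$ by $\kappa\{\sigma_1-h(1)\}<0.0074\kappa$ for every $n_2\ge2$. When observations are much more precise than the prior, however, failure does not require a patient agent.

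\begin{proposition}\label{prop:small}
For every $\gamma\in(0,1)$ and all sufficiently small $n$, KGI over-explores at precisions $(n,n+1)$ and is not index consistent.
\end{proposition}
\begin{proof}
Let $n\to0$. By Eq.~\eqref{eq:sandwich}, $l(n)-\kappa\sigma_n\to0$. By continuity, $l(n+1)-\kappa\sigma_{n+1}\to l(1)-\kappa\sigma_1$. The latter is positive by Proposition \ref{prop:first}, since $y<1$ at precision $1$. So $R^{KGI}(n,n+1)>R^{GI}(n,n+1)$ for small $n$, and Lemma \ref{lem:rlb} applies.
\end{proof}

\subsection{A modified policy}
\textbf{Consistent KGI} (CKGI): this policy gives an arm in state $(\mu,n)$ the index $\mu+\kappa h(n)$. Like KGI, it needs only the root of Eq.~\eqref{eq:kappa}, computed once. If precisions are integers, its only departure from KGI is at $n=1$, where the bonus falls from about $0.7071\kappa$ to about $0.6997\kappa$.

\begin{corollary}\label{cor:ckgi}
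For every discount factor, every number of arms and all independent Gaussian priors, CKGI is index consistent, and it never over-explores in any pairwise comparison of arms. Among policies with a decreasing bonus $\kappa(\gamma)\tilde h(n)$ which never over-explore at any discount factor, it has the largest relative learning bonus at every pair $n_1<n_2$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with Lemma \ref{lem:rlb}.
\end{proof}

Within this class, then, CKGI disagrees with GI on the smallest set of two-armed states. If a single formula is preferred, Eq.~\eqref{eq:log} shows that the bonus $\kappa\log(1+1/n)$ also never over-explores and is always index consistent. This bonus is $2\kappa$ times the mutual information between $\theta$ and the next observation.

\section{Conclusion}
\label{sec:conclusion}
The Gaussian Gittins bonus lies between the one-step lookahead bonus and the perfect information bonus. We have shown that, for every discount factor, it decreases at least as fast as the flatter of the two, and that no better uniform rate is possible. The slopes of the two bounds cross at the golden ratio. Above that precision KGI can only be too greedy, while below it KGI can over-explore. A small change to the index removes the defect for all priors.

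Some questions remain. We have not determined how close to $1$ the discount factor must be for KGI to fail at $(1,2)$, nor whether it ever fails at a pair $(1,n_2)$ with integer $n_2\ge3$. Our results also concern individual decisions, and do not order the Bayes returns of the policies. It would be of interest to know whether other exponential families have a similar threshold.

\end{document}
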